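# A Minimax-Optimal Stochastic Zeroth-Order Multi-Gradient Algorithm for Multi-Objective Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract:** Multi-objective optimization (MOO) must often rely on noisy function values. Li et al. proved that their algorithm SZMG finds an $\epsilon$-Pareto stationary point of $M$ smooth non-convex objectives on $\mathbb R^d$ with $\mathcal O(d^{3/2}\epsilon^{-4})$ queries per objective, up to a factor polynomial in $M$, when some unknown weighted sum of the objectives is bounded below. This paper determines the optimal complexity of that problem. Let the objectives be the outputs of $N$ black boxes, where box $k$ has $M_k$ outputs. Then

$$\Theta\Big(\frac{d\,l^2LC_H}{\epsilon^4}+\frac{l^2}{\epsilon^2}\sum_{k=1}^N\log(1+M_k)\Big)$$

queries in total are necessary and sufficient, where $l$, $L$ and $C_H$ are the Lipschitz constant, the smoothness constant and the initial gap. Only absolute constants are hidden. The upper bound holds in every dimension. The lower bound holds for all randomized algorithms when $\epsilon$ is small and $d$ is at least of order $\log^2(1/\epsilon)$. The optimal complexity is also obtained for non-smooth objectives.

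**Keywords:** multi-objective optimization; zeroth-order optimization; stochastic optimization; query complexity

**MSC:** 90C29; 90C56; 90C60

## 1. Introduction

Many learning and simulation problems have several competing objectives that can only be evaluated with noise. When the objectives are non-convex, the usual target is an $\epsilon$-Pareto stationary point, at which some convex combination of the gradients has norm at most $\epsilon$. The cost is the number of function queries.

Li et al. [1] proposed the stochastic zeroth-order multi-gradient algorithm (SZMG) for this task. Their best bound, Theorem 2 of [1], is $\mathcal O(d^{3/2}\epsilon^{-4})$ queries per objective. (Their accuracy parameter is the square of the one used here.) The theorem needs only one weighted sum of the objectives to be bounded below, and the algorithm is not told which.

If those weights were known, a single-objective method [2,3] would need $\mathcal O(d\epsilon^{-4})$ queries. With wrong weights, it may never approach Pareto stationarity (Section 6). SZMG adapts its weights, but it pays for this with factors of $M$ that multiply $d\epsilon^{-4}$.

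This paper finds the exact order of the price of adaptation. It is an additive term, free of $d$, $L$ and $C_H$, to which each black box contributes the logarithm of its number of outputs. Table 1 shows the two extreme cases.

**Table 1.** Total queries, with $l,L,C_H$ fixed. The second row optimizes the step sizes and batch size in Equation (17) of [1].

| Algorithm | One box for all objectives | One box per objective |
|---|---|---|
| SZMG as stated [1] | $\mathcal O(\mathrm{poly}(M)\,d^{3/2}\epsilon^{-4})$ | $\mathcal O(\mathrm{poly}(M)\,d^{3/2}\epsilon^{-4})$ |
| SZMG retuned | $\mathcal O(M^2d\epsilon^{-4})$ | $\mathcal O(M^3d\epsilon^{-4})$ |
| This paper | $\Theta(d\epsilon^{-4}+\epsilon^{-2}\log M)$ | $\Theta(d\epsilon^{-4}+M\epsilon^{-2})$ |

There are three contributions.

- A bandit zeroth-order multi-gradient algorithm (BZMG) is introduced. It attains the rate $\mathcal O(\sqrt{d/T})$ of [1] with four queries per iteration, and its leading term does not depend on $M$ (Theorem 1).
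- The same algorithm is shown to handle non-smooth objectives, which [1] names as a direction for further research (Theorem 2).
- Matching lower bounds are proved, even for algorithms that reuse samples without limit (Theorem 3 and Corollary 1).

Table 2 collects the main symbols.

**Table 2.** Notation.

| Notation | Meaning |
|---|---|
| $H=(h_1,\dots,h_M)$ | Row vector of objectives |
| $\nabla H$ | Matrix with columns $\nabla h_i$ |
| $\Delta^M$ | Probability simplex |
| $G_k$, $M_k$ | Set and number of outputs of box $k$ |
| $\kappa_k$, $\kappa$ | $\kappa_k=2+\ln M_k$ and $\kappa=\sum_{k=1}^N\kappa_k$ |
| $h_i^\nu$, $H_\nu$ | Objectives smoothed at radius $\nu$ |
| $\mathbb E_t$ | Expectation given all draws before iteration $t$ |
| $c$, $C$ | Positive absolute constants, which may change between lines |

## 2. Related Work

This section places the result among earlier methods and identifies the ideas that it borrows.

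### 2.1. Gradient-Based Deterministic MOO

Steepest common descent [4] and the multi-gradient descent algorithm (MGDA) [5] follow the shortest convex combination of the gradients. Gebken and Peitz [6] treat non-smooth objectives through Goldstein subdifferentials. FAMO [7] updates its weights from observed decreases of the losses, and BZMG uses the same kind of signal.

### 2.2. Gradient-Based Stochastic MOO

SZMG descends from methods that update the weights by double sampling [8,9]. Recent work improves the rates of stochastic MGDA [10] and reaches $\mathcal O(\epsilon^{-3})$ samples under a mean-square smoothness condition [11], which is not assumed here.

The closest MOO algorithm is that of Chayti, Mirrokni and Jaggi [12]. It combines entropic weights with one momentum vector, and the leading term of its iteration count does not depend on $M$. However, each iteration reads all $M$ gradients, and every objective is assumed to be bounded below.

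Bandit updates of the weights are known to give additive sample bounds in convex group-robust learning [13,14]. The update below uses Tsallis-type potentials [15] with tuned exponents, as in [16]. The quantity $\sum_k\log(1+M_k)$ was identified by Chen, He and Zhang [17] as the complexity of bandits whose arms are observed in groups. Lemma A2 and Theorem 3(a) adapt these ideas to Pareto stationarity.

### 2.3. Gradient-Free MOO

Besides SZMG, gradient-free methods with guarantees include the evolution strategy of [18] and the deterministic methods analyzed in [19]. For one non-smooth objective, Kornowski and Shamir [3] obtained $\mathcal O(d\delta^{-1}\epsilon^{-3})$ queries from the online-to-non-convex conversion of [20]. BZMG takes its random interpolation and window averaging from that conversion. The connection with momentum is developed in [21].

For one objective, joint lower bounds in dimension and accuracy were recently proved by Zhang et al. [22] on balls and by Xia and Yuan [23] on the whole space. The order $d\epsilon^{-4}$ in Theorem 3(b) is therefore not claimed as new. A separate proof is included to establish it, with all parameters, in the class where every sample is $l$-Lipschitz. That proof uses the chain principle and the soft projection of [24,25].

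## 3. Preliminaries

This section fixes the query model, the stationarity measures and the gradient estimator.

### 3.1. Problem Setup

The problem is

$$\min_{z\in\mathbb R^d}H(z)=\big(\mathbb E_w[h_1(z,w)],\dots,\mathbb E_w[h_M(z,w)]\big).\tag{1}$$

The indices $1,\dots,M$ are partitioned into known nonempty sets $G_1,\dots,G_N$, called boxes. Let $w^1,w^2,\dots$ be independent, unobserved copies of $w$. A **query** $(k,z,n)$ returns the values $h_i(z,w^n)$ for all $i\in G_k$. Queries may be adaptive.

For $N=1$, the number of queries is the per-objective count used in [1]. For $N=M$, it is the total number of scalar evaluations.

### 3.2. Multi-Gradient Descent Algorithm

MGDA moves along $-\nabla H(z)\lambda^*(z)$, where $\lambda^*(z)$ attains

$$\Gamma(z)=\min_{\lambda\in\Delta^M}\|\nabla H(z)\lambda\|.$$

**Definition 1.** A point $z$ is *$\epsilon$-Pareto stationary* if $\Gamma(z)\le\epsilon$.

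**Definition 2.** For Lipschitz objectives, let $\Gamma_\delta(z)$ be the distance from $0$ to the closed convex hull of all existing gradients $\nabla h_i(y)$ with $1\le i\le M$ and $\|y-z\|\le\delta$. The point $z$ is *$(\delta,\epsilon)$-Goldstein Pareto stationary* if $\Gamma_\delta(z)\le\epsilon$.

### 3.3. Zeroth-Order Optimization

Let $b$ be uniform in the unit ball and $u$ uniform on the unit sphere. For an $l$-Lipschitz function $f$, the function $f^\nu(z)=\mathbb E f(z+\nu b)$ is continuously differentiable and satisfies $|f^\nu-f|\le l\nu$. The following identities are standard [3,26]:

$$\nabla f^\nu(z)=\mathbb E\nabla f(z+\nu b)=\frac d{2\nu}\mathbb E\big[(f(z+\nu u)-f(z-\nu u))u\big].\tag{2}$$

## 4. Bandit Zeroth-Order Multi-Gradient Algorithm

BZMG stores a point $z_t$, a momentum vector $m_t$ and positive weights $\lambda_t\in\Delta^M$. In iteration $t$, it draws one index $i_t\sim\lambda_t$. Independently, it draws two samples $w_t,w_t'$, vectors $u_t,b_t$ as in Section 3.3, and $\vartheta_t$ uniform in $[0,1]$.

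With $y_t=z_t-\vartheta_t\eta m_t$, the point and the momentum are updated by

$$
\begin{aligned}
g_t&=\frac d{2\nu}\big(h_{i_t}(y_t+\nu u_t,w_t)-h_{i_t}(y_t-\nu u_t,w_t)\big)u_t,\\
z_{t+1}&=z_t-\eta m_t,\qquad m_{t+1}=m_t+\frac{g_t-m_t}K.
\end{aligned}\tag{3}
$$

Let $k_t$ be the box containing $i_t$, and write $p_{t,k}=\sum_{i\in G_k}\lambda_{t,i}$. Two more queries measure how much the outputs of this box decreased:

$$\hat c_{t,i}=\frac{\mathbf 1\{i\in G_{k_t}\}}{p_{t,k_t}}\left(l\|m_t\|+\frac{h_i(z_t+\nu b_t,w_t')-h_i(z_{t+1}+\nu b_t,w_t')}{\eta}\right).\tag{4}$$

The weights are then moved away from the objectives with the largest estimated decrease:

$$(N\lambda_{t+1,i})^{-1/\kappa_k}=(N\lambda_{t,i})^{-1/\kappa_k}+\beta\hat c_{t,i}-\zeta_t,\qquad i\in G_k,\quad 1\le k\le N.\tag{5}$$

Here $\zeta_t$ is the unique number that makes all right-hand sides positive and the new weights sum to one. It exists because that sum increases continuously from $0$ to $\infty$ over the permitted range.

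**Algorithm 1** Bandit zeroth-order multi-gradient algorithm (BZMG)

1. **Input:** $z_0$, integers $T\ge K\ge2$, and $\eta,\nu>0$.
2. Set $m_0=0$, $\beta=1/(4\kappa l^2)$, and $\lambda_{0,i}=1/(NM_k)$ for $i\in G_k$.
3. **For** $t=0,\dots,2T-1$, apply (3), (4) and (5).
4. Draw $\tau$ uniformly from $\{0,\dots,T-1\}$.
5. **Output:** $z_\tau$ and $\bar\lambda_\tau$, where $\bar\lambda_t=\frac1K\sum_{s=t}^{t+K-1}\lambda_s$.

The algorithm makes $8T$ queries and uses each sample twice.

Two features of (4) lead to an additive cost. First, the bracket lies in $[0,2l\|m_t\|]$ when the samples are $l$-Lipschitz, so the error caused by its noise can be absorbed by the progress of the step. Second, its mean telescopes apart from a shift common to all objectives, so the cost of learning the weights is paid only once.

## 5. Convergence Analysis

The assumptions come first, followed by an estimate for averaged gradients, the two upper bounds and the lower bounds. Appendix B contains the proofs.

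**Assumption 1.** *For all $i$ and $z$, $\mathbb E_w[h_i(z,w)]=h_i(z)$.*

**Assumption 2.** *(a) Every sample $h_i(\cdot,w)$ is $l$-Lipschitz. (b) Every $h_i$ has an $L$-Lipschitz gradient.*

Part (b) is smoothness in the form used by the proofs in [1]. The samples themselves need not be smooth.

**Assumption 3.** *There is $\lambda^\circ\in\Delta^M$, unknown to the algorithm, with $H(z_0)\lambda^\circ-\inf_zH(z)\lambda^\circ\le C_H$.*

Reference [1] states this for the Gaussian smoothing of $H$ with parameter $\nu$. The two gaps differ by at most $2l\nu\sqrt d$.

The analysis works with windows of $K$ iterations. Define the averaged gradient and the path length of a window by

$$\bar g_t=\frac1K\sum_{s=t}^{t+K-1}\mathbb E_s[g_s],\qquad r_t=\eta\sum_{s=t}^{t+K-1}\|m_s\|.$$

**Proposition 1.** *Under Assumptions 1, 2(a) and 3, let*

$$V=\frac{2(C_H+2l\nu)}{\eta T}+\frac{8dl^2}K+\frac{44\kappa l^2}T.$$

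*Then $\mathbb E\|\bar g_\tau\|^2\le\frac{49}4V$ and $\mathbb E r_\tau^2\le\eta^2K^2V$.*

Smoothness turns this estimate into a bound on the quantity studied in [1].

**Theorem 1.** *Under Assumptions 1–3, take $\eta=1/(LK)$ and $\nu\le l/(LK)$. Then*

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\,\Gamma(z_t)^2\le\mathbb E\|\nabla H(z_\tau)\bar\lambda_\tau\|^2\le\frac{50LC_HK}T+\frac{200dl^2}K+\frac{1150\kappa l^2}T.\tag{6}$$

*For each $T\ge2$, a suitable $K$ gives*

$$\mathbb E\|\nabla H(z_\tau)\bar\lambda_\tau\|^2\le300\,l\sqrt{\frac{dLC_H}T}+\frac{(200d+1150\kappa)l^2}T.\tag{7}$$

*If $\epsilon^2\le\min\{l^2,LC_H\}$, this expectation can be made at most $\epsilon^2/3$ with*

$$\mathcal O\Big(\frac{dl^2LC_H}{\epsilon^4}+\frac{\kappa l^2}{\epsilon^2}\Big)$$

*queries. The output is then $\epsilon$-Pareto stationary with probability at least $2/3$.*

Even with one box per objective, up to $dLC_H/\epsilon^2$ objectives thus cost no more, in order, than a single one. The next theorem drops smoothness.

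**Theorem 2.** *Under Assumptions 1, 2(a) and 3, let $\epsilon\le l$ and $\delta\epsilon\le C_H$. With suitable parameters, BZMG returns a $(\delta,\epsilon)$-Goldstein Pareto stationary point with probability at least $2/3$, using*

$$\mathcal O\Big(\frac{dl^2C_H}{\delta\epsilon^3}+\frac{\kappa l^2}{\epsilon^2}\Big)$$

*queries.*

For the converse, fix $d,l,L,C_H$ and the boxes. Let $Q_\epsilon$ be the smallest query budget with which some randomized algorithm finds an $\epsilon$-Pareto stationary point, with probability at least $2/3$, on every instance satisfying Assumptions 1–3. Define $Q_{\delta,\epsilon}$ in the same way for Definition 2, without Assumption 2(b).

**Theorem 3.** *Put $X=LC_H/\epsilon^2$ and $Y=l/\epsilon$. There are absolute constants $c,C_0>0$ such that the following hold for every partition into boxes.*

*(a) If $d\ge2$, $X\ge4$ and $Y\ge12$, then $Q_\epsilon\ge c\kappa Y^2$. This remains true if $\lambda^\circ$ is promised to be a vertex of the simplex.*

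*(b) If*

$$X\ge C_0,\qquad Y\ge C_0\ln^3X,\qquad d\ge C_0\ln^2(XY),\tag{8}$$

*then $Q_\epsilon\ge c\,dXY^2$.*

**Corollary 1.** *Under (8),*

$$Q_\epsilon=\Theta\Big(\frac{dl^2LC_H}{\epsilon^4}+\frac{l^2}{\epsilon^2}\sum_{k=1}^N\log(1+M_k)\Big).$$

*If (8) holds with $X=C_H/(4\delta\epsilon)$ and $Y=l/(2\epsilon)$, then*

$$Q_{\delta,\epsilon}=\Theta\Big(\frac{dl^2C_H}{\delta\epsilon^3}+\frac{l^2}{\epsilon^2}\sum_{k=1}^N\log(1+M_k)\Big).$$

## 6. Toy Example

The following example shows why fixed weights do not solve the problem. Let $\varphi(y)=\sqrt{1+y^2}$, fix $a\in(0,1)$, and put

$$h_1(x,y)=(1-a)x+\varphi(y-1),\qquad h_2(x,y)=-ax+\varphi(y+1).$$

The sum with weights $(b,1-b)$ has slope $b-a$ in $x$. Hence Assumption 3 holds only for $\lambda^\circ=(a,1-a)$.

Let $y_b$ minimize $b\varphi(y-1)+(1-b)\varphi(y+1)$. It is strictly increasing in $b$, and the Pareto stationary points form the line $y=y_a$. Gradient descent with any fixed $b\ne a$ and step size at most one drives $y$ to $y_b$. Since $\Gamma$ is a continuous function of $y$ alone, it then tends to a positive limit. Theorem 1 applies without knowledge of $a$.

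## 7. Discussion

The two terms in Corollary 1 have different causes. The first is the cost of descent, which is present for one objective. The second is the cost of finding out which objectives matter.

BZMG also approximates the MGDA combination at its output. The optimality of $\lambda^*(z)$ gives $\|\nabla H(z)(\lambda-\lambda^*(z))\|\le\|\nabla H(z)\lambda\|$ for every $\lambda\in\Delta^M$, so (6) bounds this error for $\bar\lambda_\tau$ in mean square. Like Theorem 2 of [1], the result does not control the direction at every iteration. Proposition 1 and Theorem 1 of [1] address that stronger requirement, at a stated cost of $\mathcal O(d^{9/2}\epsilon^{-12})$ per objective.

The first term is proved optimal only under (8), so better rates in very small dimension are not excluded. The constants have not been optimized, and no numerical experiments are reported.

## 8. Conclusions

In the regime (8), the query complexity of stochastic zeroth-order MOO is determined up to absolute constants, for smooth and non-smooth objectives and for every grouping into black boxes. One algorithm with four queries per iteration attains it in all these cases. The number of objectives enters only through the additive term $l^2\epsilon^{-2}\sum_k\log(1+M_k)$.

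## Appendix A. Extra Lemmas

Lemmas A1 and A2 serve the upper bounds and use Assumptions 1 and 2(a). All expectations in them are finite because $\|g_t\|,\|m_t\|\le dl$. Note that $z_{t+1}$ is determined before the draws of iteration $t$.

**Lemma A1.** *For every $t$, $\mathbb E_t\|g_t\|^2\le2dl^2$ and*

$$\mathbb E_t[g_t]=\sum_i\lambda_{t,i}\int_0^1\nabla h_i^\nu(z_t-\vartheta\eta m_t)\,d\vartheta.\tag{A1}$$

*In particular, $\eta\,\mathbb E_t\langle g_t,m_t\rangle=(H_\nu(z_t)-H_\nu(z_{t+1}))\lambda_t$.*

**Proof.** Equation (A1) follows from (2). Integrating along the segment from $z_t$ to $z_{t+1}$ gives the last claim.

For the second moment, we follow the symmetry argument of [26]. Fix $i_t,y_t,w_t$ and write $g_t=d\,f(u_t)u_t$, where $f$ is odd and $l$-Lipschitz. For $d\ge2$, the Poincaré inequality on the sphere gives $\mathbb Ef^2=\operatorname{Var}f\le l^2/(d-1)\le2l^2/d$. For $d=1$, use $|f|\le l$. $\square$

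**Lemma A2.** *For every fixed $\lambda\in\Delta^M$,*

$$\frac1\eta\,\mathbb E\sum_{t<2T}\big(H_\nu(z_t)-H_\nu(z_{t+1})\big)(\lambda_t-\lambda)\le22\kappa l^2+\frac12\,\mathbb E\sum_{t<2T}\|m_t\|^2.$$

**Proof.** For $i\in G_k$, put $\theta_i=1/\kappa_k\le1/2$ and $\psi_i(x)=-x(Nx)^{-\theta_i}/(1-\theta_i)$, with $\psi_i(0)=0$. Then

$$\psi_i'(x)=-(Nx)^{-\theta_i},\qquad \frac1{\psi_i''(x)}=\kappa_k\,x(Nx)^{\theta_i}.$$

Let $D=\sum_iD_i$ be the Bregman divergence of $\sum_i\psi_i$. Since $\psi_i\le0$ and $(N\lambda_{0,i})^{-\theta_i}=M_k^{1/\kappa_k}\le e$,

$$D(\lambda,\lambda_0)\le\sum_i(N\lambda_{0,i})^{-\theta_i}\Big(\lambda_i+\frac{\theta_i}{1-\theta_i}\lambda_{0,i}\Big)\le2e.$$

Equation (5) says that $\beta\hat c_{t,i}=\psi_i'(\lambda_{t,i})-\psi_i'(\lambda_{t+1,i})+\zeta_t$. The three-point identity therefore gives

$$\beta\langle\hat c_t,\lambda_t-\lambda\rangle=D(\lambda,\lambda_t)-D(\lambda,\lambda_{t+1})+\sum_i\Big[\beta\hat c_{t,i}(\lambda_{t,i}-\lambda_{t+1,i})-D_i(\lambda_{t+1,i},\lambda_{t,i})\Big].$$

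Each summand is at most $\beta^2\hat c_{t,i}^2/(2\psi_i''(\lambda_{t,i}))$. Indeed, if $\lambda_{t+1,i}\ge\lambda_{t,i}$, it is nonpositive because $\hat c_{t,i}\ge0$. Otherwise $D_i\ge\frac12\psi_i''(\lambda_{t,i})(\lambda_{t,i}-\lambda_{t+1,i})^2$, since $\psi_i''$ decreases, and maximizing the resulting quadratic gives the bound.

Box $k$ is drawn with probability $p_{t,k}$, and the bracket in (4) lies in $[0,2l\|m_t\|]$. Using $\lambda_{t,i}\le p_{t,k}$ and then $x^\theta\le1-\theta+\theta x$, we obtain

$$\mathbb E_t\sum_i\frac{\hat c_{t,i}^2}{\psi_i''(\lambda_{t,i})}\le4l^2\|m_t\|^2\sum_k\kappa_k(Np_{t,k})^{1/\kappa_k}\le4l^2\|m_t\|^2\sum_k(\kappa_k-1+Np_{t,k})=4\kappa l^2\|m_t\|^2.$$

Summing over $t$ yields

$$\mathbb E\sum_{t<2T}\langle\hat c_t,\lambda_t-\lambda\rangle\le\frac{2e}\beta+2\beta\kappa l^2\,\mathbb E\sum_{t<2T}\|m_t\|^2.$$

Finally, $\mathbb E_t\hat c_{t,i}=l\|m_t\|+(h_i^\nu(z_t)-h_i^\nu(z_{t+1}))/\eta$. The common shift cancels because the entries of $\lambda_t-\lambda$ sum to zero. Substitute $\beta=1/(4\kappa l^2)$ and use $8e<22$. $\square$

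The remaining lemmas serve Theorem 3(b). Write $\rho(x)=x/\sqrt{1+\|x\|^2}$.

**Lemma A3.** *Let $\|v\|\ge1$, $\alpha\ge2$ and $s(x)=\langle v,\rho(x)\rangle$. If $s(x)\le1/2$, then $\|\alpha\nabla s(x)-\rho(x)\|\ge1/4$.*

**Proof.** Absorbing $\|v\|$ into $\alpha$, we may assume $\|v\|=1$. Write $\rho=sv+\rho_\perp$ and $\alpha'=\alpha\sqrt{1-\|\rho\|^2}$. Then

$$\alpha\nabla s-\rho=\big(\alpha'(1-s^2)-s\big)v-(1+\alpha's)\rho_\perp.$$

If $s\le-1/2$, or if $|s|\le1/2$ and $\alpha'\ge1$, the coefficient of $v$ is at least $1/4$. In the remaining case, $\|\rho\|^2>3/4$. Hence $\|\rho_\perp\|^2>1/2$, while $1+\alpha's\ge1/2$. $\square$

**Lemma A4.** *Let $v\sim\mathcal N(0,2I/d_0)$ and $\xi^1,\xi^2,\ldots\sim\mathcal N(0,\sigma^2I/d_0)$ be independent vectors in $\mathbb R^{d_0}$. A procedure adaptively chooses $(y_i,n_i)$ with $\|y_i\|\le1$ and observes $\langle v+\xi^{n_i},y_i\rangle$. Then*

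$$\mathbb P\Big(\max_{i\le\bar q}\langle v,y_i\rangle>\frac18\Big)\le\frac{1024\,\bar q}{d_0\sigma^2}+\bar q\,e^{-d_0/1024}.$$

**Proof.** Orthogonalize $y_i$ against the earlier directions used with the same $n_i$. The observation is either redundant or equivalent to $\langle v+\xi^{n_i},e_i\rangle$, for a unit vector $e_i$ orthogonal to those directions. Given $v$ and the past, its noise has law $\mathcal N(0,\sigma^2/d_0)$.

The posterior of $v$ after $i$ observations is therefore $\mathcal N(\mu_i,\Sigma_i)$ with $\Sigma_i\preceq2I/d_0$. The means form a martingale starting at $0$. A nonredundant observation gives an increment with conditional second moment

$$\frac{\|\Sigma_{i-1}e_i\|^2}{e_i^\top\Sigma_{i-1}e_i+\sigma^2/d_0}\le\frac4{d_0\sigma^2}.$$

By Doob's inequality, $\mathbb P(\max_{i\le\bar q}\|\mu_i\|\ge1/16)\le1024\bar q/(d_0\sigma^2)$. Also, $\langle v-\mu_{i-1},y_i\rangle$ is conditionally a centered Gaussian of variance at most $2/d_0$. It exceeds $1/16$ with probability at most $e^{-d_0/1024}$. A union bound finishes the proof. $\square$

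**The hard function.** Fix $J\ge1$. Split $z$ into a block $x_0\in\mathbb R^{d_0}$ and blocks $x_j,x_j'\in\mathbb R^{d_1}$ for $1\le j\le J$. Blocks with index $j$ have scale $\gamma_j$, where $\gamma_0=1$ and $\gamma_j=2^j/j^2$.

Take a complete binary tree of height $J$ with root $o$, and denote the children of a node $a$ by $a0,a1$. The tree carries hidden vectors, each with a *score*.

- A leaf $a$ carries a vector $v_a\in\mathbb R^{d_0}$, called a *key*, with score $s_a=s_a'=\langle v_a,\rho(x_0)\rangle$.
- A node $a$ of height $j\ge1$ carries $v_a,v_a'\in\mathbb R^{d_1}$, with scores $s_a=\langle v_a,\rho(x_j/\gamma_j)\rangle$ and $s_a'=\langle v_a',\rho(x_j'/\gamma_j)\rangle$.

Order these vectors recursively: the subtree of $a0$, then $v_a$, then the subtree of $a1$, then $v_a'$. The last vector in the subtree of $a$ thus has score $s_a'$.

Fix smooth nondecreasing *gates* $\chi,\phi:\mathbb R\to[0,1]$. Require $\chi=0$ on $(-\infty,1/4]$ and $\chi=1$ on $[1/2,\infty)$. Require $\phi=0$ on $(-\infty,1/8]$ and $\phi'\ge1$ on $[1/4,1/2]$. Let $R_0=4$ and $R_j=2R_{j-1}+9\gamma_j$.

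A sample $\xi$ assigns a noise vector $\xi_a\in\mathbb R^{d_0}$ to each leaf. At a leaf, set $P_a=s_a+2$ and $Z_a=\langle\xi_a,\rho(x_0)\rangle$. At height $j\ge1$, set

$$
\begin{aligned}
A_a&=P_{a0}+\gamma_j\chi(s_{a0}')(s_a+2),\qquad B_a=P_{a1}+\gamma_j\chi(s_{a1}')(s_a'+2),\\
P_a&=(1-\chi(s_a))A_a+\chi(s_a)(R_{j-1}+4\gamma_j+B_a)+\gamma_j\phi(s_a),\\
Z_a&=(1-\chi(s_a))Z_{a0}+\chi(s_a)Z_{a1}.
\end{aligned}\tag{A2}
$$

Finally, summing over all blocks $x$ with their scales $\gamma$, define

$$F(z)=\sum_x\sqrt{\gamma^2+\|x\|^2}-2P_o(z),\qquad F(z,\xi)=F(z)-2Z_o(z).$$

**Lemma A5.** *Suppose that all hidden vectors have norm in $[1,2]$ and that $\|\xi_a\|\le2\sigma$ for every leaf. There is an absolute constant $C_1\ge1$ for which the following hold.*

*(i) $F(0)-\inf F\le C_12^J$, $\|\nabla^2F\|\le C_1$, and $\|\nabla F(\cdot,\xi)\|\le C_1(J^3+\sigma)$.*

*(ii) If $s_o'(z)\le1/2$, then $\|\nabla F(z)\|\ge1/4$.*

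*(iii) Let $v_a$ be the $t$-th key. Form $F^{[t]}(z,\xi)$ by replacing with zero all gates of $v_a$ and of later vectors. Then $F^{[t]}$ is determined by $z$, the vectors before $v_a$, the noise of earlier leaves, and the number $\langle v_a+\xi_a,\rho(x_0)\rangle$. It equals $F(z,\xi)$ whenever $v_a$ and all later vectors have scores at most $1/8$. This part needs no norm conditions.*

**Proof.** (i) All scores lie in $[-2,2]$. By induction, at height $j$,

$$0\le A_a,B_a\le R_{j-1}+4\gamma_j,\qquad 0\le P_a\le R_j\le19\cdot2^j.$$

A score of height $j$, or a gate applied to it, has gradient $\mathcal O(1/\gamma_j)$ and Hessian $\mathcal O(1/\gamma_j^2)$. Since $\gamma_j\le2\gamma_{j-1}$, the terms $A_a-P_{a0}$, $B_a-P_{a1}$ and $\gamma_j\phi(s_a)$ have gradient $\mathcal O(1)$ and Hessian $\mathcal O(1/\gamma_j)$.

Let $U_j$ and $W_j$ be the suprema of $\|\nabla P_a\|$ and $\|\nabla^2P_a\|$ at height $j$. Then $U_0,W_0\le C$. The two children enter (A2) through a convex combination, so the product rule gives

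$$U_j\le U_{j-1}+C+\frac{C2^j}{\gamma_j},\qquad W_j\le W_{j-1}+\frac{C(1+U_{j-1})}{\gamma_j}+\frac{C2^j}{\gamma_j^2}.$$

Hence $U_j\le C(j+1)^3$ and $W_j\le C+C\sum_{i\ge1}i^52^{-i}\le C$. In the same way, $|Z_a|\le2\sigma$ and $\|\nabla Z_o\|\le C\sigma\sum_{j\ge0}\gamma_j^{-1}\le C\sigma$.

The sum of square roots is minimized at $0$. Its gradient has norm at most $\sqrt{2J+1}$, and its Hessian has norm at most $\max_j\gamma_j^{-1}=9/8$. This proves (i).

(ii) We prove the following by induction on the height. If $s_a'\le1/2$, then some vector in the subtree of $a$, with block $x$, scale $\gamma$ and score $s\le1/2$, satisfies

$$\nabla_xP_a=\alpha\gamma\nabla_xs\quad\text{for some }\alpha\ge1.\tag{A3}$$

This is immediate at a leaf. At height $j\ge1$, there are three cases.

*Case $1/4\le s_a\le1/2$.* The block $x_j$ enters $P_a$ only through $s_a$. Since $A_a\le R_{j-1}+4\gamma_j+B_a$, we have $\partial P_a/\partial s_a\ge\gamma_j\phi'(s_a)\ge\gamma_j$. Choose $v_a$.

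*Case $s_a<1/4$.* Locally, $P_a=A_a+\gamma_j\phi(s_a)$. If $s_{a0}'\ge1/2$, then $\partial P_a/\partial s_a\ge\gamma_j$, and we choose $v_a$. Otherwise take the vector supplied by induction for $a0$. For its block $x$,

$$\nabla_xP_a=\nabla_xP_{a0}+\gamma_j\chi'(s_{a0}')(s_a+2)\nabla_xs_{a0}'.$$

The last term vanishes unless $x$ is the block of $s_{a0}'$. Only one vector in the subtree of $a0$ uses that block. In that event $s=s_{a0}'$, and the term can only increase $\alpha$.

*Case $s_a>1/2$.* Locally, $P_a$ equals $B_a+\gamma_j\phi(s_a)$ plus a constant. If $s_{a1}'\ge1/2$, then $\partial P_a/\partial s_a'=\gamma_j$, and we choose $v_a'$. Otherwise argue as in the previous case with the child $a1$.

At the root, (A3) gives $\nabla_xF=\rho(x/\gamma)-2\alpha\gamma\nabla_xs$. Apply Lemma A3 at the point $x/\gamma$.

(iii) Expand $P_o+Z_o$ using (A2). Outside the gates, each hidden vector occurs once, linearly, and a key occurs only through $\langle v_a+\xi_a,\rho(x_0)\rangle$.

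Except for the first key, this occurrence is multiplied by the gate $\chi$ of the preceding vector. At an internal node $b$, these factors are $\chi(s_{b0}')$ for $v_b$ and $\chi(s_{b1}')$ for $v_b'$. Any key other than the first is the first vector of some subtree $b1$. It follows $v_b$ and carries the factor $\chi(s_b)$.

Setting the stated gates to zero therefore removes all later vectors and their noise. The final claim holds because both gates vanish on $(-\infty,1/8]$. $\square$

## Appendix B. Proof of the Results in Section 5

**Proof of Proposition 1.** Put $\alpha=1/K\le1/2$. By (3),

$$\|m_{t+1}\|^2=(1-\alpha)^2\|m_t\|^2+2\alpha(1-\alpha)\langle m_t,g_t\rangle+\alpha^2\|g_t\|^2.$$

Sum over $t<2T$. Since $m_0=0$, we have $\sum\|m_t\|^2\le\sum\|m_{t+1}\|^2$. Rearranging and dividing by $2\alpha(1-\alpha)$ gives

$$\sum_{t<2T}\|m_t\|^2\le\sum_{t<2T}\langle m_t,g_t\rangle+\frac1K\sum_{t<2T}\|g_t\|^2.$$

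Let $S=\mathbb E\sum_{t<2T}\|m_t\|^2$. Apply Lemma A1 and then Lemma A2 with $\lambda=\lambda^\circ$. The differences of $H_\nu\lambda^\circ$ telescope to at most $C_H+2l\nu$, so

$$S\le\frac{C_H+2l\nu}\eta+22\kappa l^2+\frac S2+\frac{4Tdl^2}K.$$

Thus $S\le TV$. For $0\le j\le K$, we have $\tau+j\le2T-1$, and hence $\mathbb E\|m_{\tau+j}\|^2\le V$. Minkowski's inequality now gives $\mathbb Er_\tau^2\le\eta^2K^2V$.

Summing the momentum update over one window gives

$$\frac1K\sum_{s=t}^{t+K-1}g_s=m_{t+K}-m_t+\frac1K\sum_{s=t}^{t+K-1}m_s.$$

At $t=\tau$, the right side has root mean square at most $3\sqrt V$. The left side differs from $\bar g_t$ by an average of $K$ martingale differences. By Lemma A1, that average has second moment at most $2dl^2/K\le V/4$. Therefore $(\mathbb E\|\bar g_\tau\|^2)^{1/2}\le\frac72\sqrt V$. $\square$

**Proof of Theorem 1.** By (2) and (A1), $\bar g_t$ is an average of gradients $\nabla h_i(y)$ with $\|y-z_t\|\le r_t+\nu$. Objective $i$ has total weight $\bar\lambda_{t,i}$ in this average. Assumption 2(b) gives

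$$\Gamma(z_t)\le\|\nabla H(z_t)\bar\lambda_t\|\le\|\bar g_t\|+Lr_t+L\nu.$$

Here $L\eta K=1$ and $L\nu\le l/K\le\frac12\sqrt V$. Proposition 1 and Minkowski's inequality yield $\mathbb E\|\nabla H(z_\tau)\bar\lambda_\tau\|^2\le25V$. Since $4l\nu/\eta\le4l^2\le2\kappa l^2$, this proves (6).

For (7), let $K^*=2l\sqrt{dT/(LC_H)}$ and $K=\min\{T,1+\lceil K^*\rceil\}$. Then $K\le K^*+2$ and $1/K\le1/K^*+1/T$. The right side of (6) is therefore at most

$$200\,l\sqrt{\frac{dLC_H}T}+\frac{100LC_H}T+\frac{(200d+1150\kappa)l^2}T.$$

If $LC_H/T\le dl^2$, this implies (7). Otherwise (7) holds because its left side is at most $l^2$.

For the query bound, take

$$K=\Big\lceil\frac{1800dl^2}{\epsilon^2}\Big\rceil,\qquad T=\Big\lceil\frac{450LC_HK+10350\kappa l^2}{\epsilon^2}\Big\rceil.$$

Then $T\ge K$, the right side of (6) is at most $\epsilon^2/3$, and $8T$ has the stated order. Markov's inequality gives the success probability. $\square$

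**Proof of Theorem 2.** Choose

$$K=\Big\lceil\frac{1536dl^2}{\epsilon^2}\Big\rceil,\quad\eta=\frac\delta{K\epsilon},\quad\nu=\min\Big\{\frac\delta2,\frac{C_H}{2l}\Big\},\quad T=\Big\lceil\frac{768KC_H}{\delta\epsilon}+\frac{8448\kappa l^2}{\epsilon^2}\Big\rceil.$$

Then $T\ge K$, and each term of $V$ is at most $\epsilon^2/192$. By Proposition 1 and Markov's inequality,

$$\mathbb P(\|\bar g_\tau\|>\epsilon)+\mathbb P(r_\tau>\delta/2)\le\frac{49}{256}+\frac1{16}<\frac13.$$

If $r_\tau\le\delta/2$, then (2) and (A1) show that $\bar g_\tau$ belongs to the convex set in Definition 2 at $z_\tau$. Outside the two events above, $\Gamma_\delta(z_\tau)\le\epsilon$. $\square$

In both lower bounds, we translate so that $z_0=0$. An algorithm with budget $q$ may be assumed to stop after $q$ queries and return a point $\hat z$, whatever answers it receives.

**Proof of Theorem 3(a).** Let $z^{(1)},z^{(2)}$ be the first two coordinates, and put $a=2\epsilon/L$. Define

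$$f_0(z)=z^{(1)},\qquad f_\pm(z)=\sqrt{a^2+(z^{(2)}\mp a)^2}.$$

For $f\in\{f_0,f_+,f_-\}$, define a law $\mu_f$ on the six functions $\pm lf_0,\pm lf_+,\pm lf_-$. It gives mass $1/6+\epsilon/l$ to $lf$, mass $1/6-\epsilon/l$ to $-lf$, and mass $1/6$ to each of the others. Its samples are $l$-Lipschitz and its mean is $2\epsilon f$. All masses are at least $1/12$, so the chi-squared divergence of $\mu_{f_\pm}$ from $\mu_{f_0}$ is at most $48/Y^2$.

In instance $(i,\pm)$, objective $i$ has law $\mu_{f_\pm}$ and every other objective has law $\mu_{f_0}$, all independently. The means are $L$-smooth, and objective $i$ has gap at most $2\epsilon a=4\epsilon^2/L\le C_H$. Thus Assumptions 1–3 hold with a vertex $\lambda^\circ$. If $\pm z^{(2)}\le0$, then $\|\nabla f_\pm(z)\|\ge1/\sqrt2$, and

$$\Gamma(z)^2\ge4\epsilon^2\min_{0\le b\le1}\Big((1-b)^2+\frac{b^2}2\Big)=\frac43\epsilon^2.\tag{A4}$$

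Suppose $q\le\kappa Y^2/384000$. Let $\mathbb P_0$ describe the run in which all objectives have law $\mu_{f_0}$. This run serves only as a reference. If $q_k$ counts the queries to box $k$, some $k$ satisfies $\mathbb E_0q_k\le q\kappa_k/\kappa$. Put $n=\lfloor20q\kappa_k/\kappa\rfloor$. By Markov's inequality, one of the two signs makes the event

$$E=\{q_k\le n,\ \pm\hat z^{(2)}\le0\}$$

satisfy $\mathbb P_0(E)\ge1/2-1/20$. Fix this sign.

Because the boxes are independent, we may number the samples of each box in order of first use. Then $E$ depends on box $k$ only through its first $n$ samples. Consider the uniform mixture of the instances $(i,\pm)$ over $i\in G_k$. On these samples, its likelihood ratio with respect to $\mathbb P_0$ is an average of $M_k$ independent variables of mean one. Its variance is at most

$$\frac{(1+48/Y^2)^n-1}{M_k}\le\frac{e^{\kappa_k/400}-1}{M_k}\le\frac{e^{\kappa_k}}{400M_k}=\frac{e^2}{400},$$

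where the second inequality uses convexity of the exponential.

The total variation distance is thus at most $e/40<0.07$. Some instance $(i,\pm)$ therefore gives $E$ probability at least $0.38$. By (A4), the algorithm fails on that instance with probability greater than $1/3$. $\square$

**Proof of Theorem 3(b).** *Parameters.* Use the construction in Lemma A5 with

$$J=\Big\lfloor\log_2\frac X{25C_1^2}\Big\rfloor,\quad\sigma=\frac Y{10C_1},\quad d_1=\Big\lfloor\frac d{4J}\Big\rfloor,\quad d_0=d-2Jd_1,\quad\bar q=\lfloor2^{-14}d_0\sigma^2\rfloor.$$

For large $C_0$, condition (8) gives $J\ge1$, $\sigma\ge J^3$, $d_0\ge d/2$ and $\bar q\ge2^{-15}d_0\sigma^2$. It also gives $d_1\ge c\sqrt{C_0d}$ and $\ln(4^J\bar q)\le C\sqrt d$, with $c,C$ independent of $C_0$. Consequently, for any absolute $c'>0$,

$$4^J\bar q\,e^{-c'd_1}\text{ is as small as desired when }C_0\text{ is large enough.}\tag{A5}$$

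*Instances.* A sample $w$ consists of independent vectors $\xi_a\sim\mathcal N(0,\sigma^2I/d_0)$. Put $\tilde\xi_a=\xi_a\mathbf 1\{\|\xi_a\|\le2\sigma\}$, which has mean zero by symmetry. With $\omega=5C_1\epsilon/L$, let all objectives equal

$$h(z,w)=5\epsilon\omega F(z/\omega,\tilde\xi).$$

Suppose the hidden vectors have norms in $[1,2]$. By Lemma A5(i), the samples have Lipschitz constant at most $10C_1\epsilon\sigma=l$. The mean has smoothness constant at most $5C_1\epsilon/\omega=L$ and gap at most $25C_1^2\epsilon^22^J/L\le C_H$. By Lemma A5(ii), $\Gamma(z)\ge5\epsilon/4$ whenever $s_o'(z/\omega)\le1/2$. From now on, we work in the rescaled variable.

*Simulation.* Draw the hidden vectors independently, with law $\mathcal N(0,2I/d_0)$ for keys and $\mathcal N(0,2I/d_1)$ otherwise. Consider an algorithm with $q<2^{J-1}\bar q$ queries, and condition on its internal randomness. Number the samples in order of first use. Treat the output as query $q+1$, and repeat that query forever.

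Simulate the answers in stages $t=1,\dots,2^J$. If a query gives the $t$-th key a score above $1/8$, stage $t$ ends and passes the query to the next stage. Otherwise it answers with $F^{[t]}$, using the untruncated noise. The simulation stops if the last stage ends. Call a stage *short* if it ends after fewer than $\bar q$ answers.

Condition on the vectors before the $t$-th key and on all noise of earlier leaves. These determine whether stage $t$ starts and the state in which it starts. By Lemma A5(iii), its answers can be computed from observations of the kind in Lemma A4. The stage is therefore short with probability at most $1/16+\bar qe^{-d_0/1024}\le1/8$.

By Markov's inequality, with probability at least $3/4$, fewer than half of the stages are short. In that case at least $2^{J-1}\bar q\ge q+1$ queries are answered.

*Agreement with the real run.* Fix a query number and a hidden vector $v$. The event that this query is answered in a stage whose key precedes $v$ is determined by the noise and the vectors before $v$. On that event, so is the query. The score of $v$ is then conditionally a centered Gaussian of variance at most $2/d_1$. It exceeds $1/8$ with probability at most $e^{-d_1/256}$.

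By the chi-squared tail bound, each hidden vector has norm outside $[1,2]$ with probability at most $2e^{-cd_1}$. The same bound holds for a noise vector having norm above $2\sigma$. There are fewer than $3\cdot2^J$ hidden vectors, and only the first $q+1$ queries and samples matter. By (A5), all these exceptional events together have probability at most $1/4$.

Hence, with probability at least $1/2$, no exceptional event occurs and the first $q+1$ queries are answered. The instance is then admissible. By Lemma A5(iii) and induction on the queries, the real and simulated runs agree. The output has $s_o'\le1/8$, because $v_o'$ comes after every key, so it is not $\epsilon$-Pareto stationary.

Averaging gives a fixed admissible instance on which the randomized algorithm fails with probability at least $1/2$. Thus $Q_\epsilon\ge2^{J-1}\bar q\ge c\,dXY^2$. $\square$

**Proof of Corollary 1.** We have $\kappa=\Theta(\sum_k\log(1+M_k))$. For large $C_0$, condition (8) implies the parameter conditions of Theorems 1 and 3(a). The first claim follows from Theorems 1 and 3, since the larger of two numbers is at least half their sum.

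For the second claim, Theorem 2 gives the upper bound. If the objectives are $L$-smooth with $L=\epsilon/\delta$, then $\Gamma(z)\le\Gamma_\delta(z)+\epsilon$. Every $(\delta,\epsilon)$-Goldstein Pareto stationary point is then $2\epsilon$-Pareto stationary. Theorem 3, applied with this $L$ and accuracy $2\epsilon$, gives the lower bound. $\square$

## References

1. Li, Z.; Wu, Q.; Zhang, M.; Wang, L.; Ge, Y.; Wang, G. Stochastic Zeroth-Order Multi-Gradient Algorithm for Multi-Objective Optimization. *Mathematics* **2025**, *13*, 627.
2. Ghadimi, S.; Lan, G. Stochastic First- and Zeroth-Order Methods for Nonconvex Stochastic Programming. *SIAM J. Optim.* **2013**, *23*, 2341–2368.
3. Kornowski, G.; Shamir, O. An Algorithm with Optimal Dimension-Dependence for Zero-Order Nonsmooth Nonconvex Stochastic Optimization. *J. Mach. Learn. Res.* **2024**, *25*.
4. Fliege, J.; Svaiter, B.F. Steepest descent methods for multicriteria optimization. *Math. Methods Oper. Res.* **2000**, *51*, 479–494.
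5. Désidéri, J.A. Multiple-gradient descent algorithm (MGDA) for multiobjective optimization. *C. R. Math.* **2012**, *350*, 313–318.
6. Gebken, B.; Peitz, S. An Efficient Descent Method for Locally Lipschitz Multiobjective Optimization Problems. *J. Optim. Theory Appl.* **2021**, *188*, 696–723.
7. Liu, B.; Feng, Y.; Stone, P.; Liu, Q. FAMO: Fast Adaptive Multitask Optimization. NeurIPS, 2023.
8. Xiao, P.; Ban, H.; Ji, K. Direction-oriented Multi-objective Learning: Simple and Provable Stochastic Algorithms. NeurIPS, 2023.
9. Chen, L.; Fernando, H.; Ying, Y.; Chen, T. Three-Way Trade-Off in Multi-Objective Learning: Optimization, Generalization and Conflict-Avoidance. *J. Mach. Learn. Res.* **2024**, *25*.
10. Chen, L. Improved Convergence Rates for Stochastic Multi-Gradient Descent which Close the Gap: A Proof by AI. arXiv:2607.18174, 2026.
11. Zhuo, F.; Yang, Y.; Zhou, Y. ClipVR-MGDA: Optimal Stochastic Algorithm for Generalized-Smooth Multi-Objective Optimization. arXiv:2612.12134, 2026.
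12. Chayti, E.M.; Mirrokni, A.; Jaggi, M. Geometry-Aware Multi-Objective Optimization: Norm-Constrained Oracles with Entropic Weight Updates. arXiv:2610.13773, 2026.
13. Soma, T.; Gatmiry, K.; Jegelka, S. Optimal Algorithms for Group Distributionally Robust Optimization and Beyond. arXiv:2212.13669, 2022.
14. Haghtalab, N.; Jordan, M.I.; Zhao, E. On-Demand Sampling: Learning Optimally from Multiple Distributions. NeurIPS, 2022.
15. Audibert, J.-Y.; Bubeck, S. Minimax Policies for Adversarial and Stochastic Bandits. COLT, 2009.
16. Eldowa, K.; Esposito, E.; Cesari, T.; Cesa-Bianchi, N. On the Minimax Regret for Online Learning with Feedback Graphs. NeurIPS, 2023.
17. Chen, H.; He, Y.; Zhang, C. On Interpolating Experts and Multi-Armed Bandits. ICML, 2024.
18. Ye, F.; Lyu, Y.; Wang, X.; Zhang, Y.; Tsang, I.W. Adaptive Stochastic Gradient Algorithm for Black-box Multi-Objective Learning. ICLR, 2024.
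19. Liuzzi, G.; Lucidi, S. Worst-case complexity analysis of derivative-free methods for multi-objective optimization. arXiv:2505.17594, 2025.
20. Cutkosky, A.; Mehta, H.; Orabona, F. Optimal Stochastic Non-smooth Non-convex Optimization through Online-to-Non-convex Conversion. ICML, 2023.
21. Zhang, Q.; Cutkosky, A. Random Scaling and Momentum for Non-smooth Non-convex Optimization. ICML, 2024.
22. Zhang, H.; Wu, W.; Zhang, C.; Li, Y.; Zheng, C.; Fang, C.; Li, H.; Lin, Z. Joint Lower Bounds for Zeroth-Order Nonconvex Optimization on Euclidean Balls. arXiv:2610.00275, 2026.
23. Xia, Y.; Yuan, X.-T. On Global Joint Lower Bounds in Zeroth-Order Nonconvex Optimization. arXiv:2610.19652, 2026.
24. Carmon, Y.; Duchi, J.C.; Hinder, O.; Sidford, A. Lower Bounds for Finding Stationary Points I. *Math. Program.* **2020**, *184*, 71–120.
25. Arjevani, Y.; Carmon, Y.; Duchi, J.C.; Foster, D.J.; Srebro, N.; Woodworth, B. Lower Bounds for Non-Convex Stochastic Optimization. *Math. Program.* **2023**, *199*, 165–214.
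26. Shamir, O. An Optimal Algorithm for Bandit and Zero-Order Convex Optimization with Two-Point Feedback. *J. Mach. Learn. Res.* **2017**, *18*.
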